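\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exponential Worst-Case Time for Learning to Outperform Robust Control in Systems with Three Unactuated Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether learning a bounded, non-vanishing, state-dependent disturbance can shrink the neighborhood to which a constrained system converges within a fixed time. Consider any Lipschitz control-affine system with a compact convex input set, a compact safe set and at least three unactuated coordinates, and any compact goal set that contains no robustly invariant set. We prove that every adaptive or learning controller has a worst-case settling time at least exponential in the Lipschitz constant $L$ of the disturbance. This holds for every positive disturbance bound, with exact measurements, for randomized controllers, and even if the disturbance is known beforehand to accuracy $e^{-cL}$. We then prove an exponential upper bound for controllable linear systems near the origin, for small disturbances and convex goal sets that can be maintained with a preview of the disturbance. As a case study, we consider a point mass hovering in a weak, steady wind field in three dimensions. At a threshold in the required accuracy, the optimal settling time changes from zero to $e^{\Theta(L)}$.
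\end{abstract}

\section{Introduction}

A spatiotemporal specification asks that the state never leave a safe set and that it settle in a goal set by a deadline. Quadratic programs built from barrier and Lyapunov functions are a common way to enforce safety and convergence under input constraints \cite{ames}, and fixed-time stability \cite{polyakov} supplies the deadline. Black, Garg and Panagou \cite{bgp} applied this approach to
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+\phi(x),\qquad x(0)=x_0,
\end{equation}
where $\phi$ is an unknown, unmatched disturbance with $\|\phi\|_\infty\le\epsilon$. They estimate, in terms of $\epsilon$, a neighborhood of the goal and the time needed to reach it. They close by proposing to make such guarantees less conservative by estimating $\phi$ online.

There is good reason to expect a gain. A robust design protects against every signal of size $\epsilon$, including one that reacts to the controller. The disturbance in \eqref{eq:sys} is a fixed function of the state, and it can be recorded along the trajectory. This is exploited for parametric disturbances in \cite{bap} and for nonparametric ones in \cite{fisac}. If $\phi$ is $L$-Lipschitz, then $O(L^n)$ samples determine it on a compact set to any fixed accuracy. One might therefore expect learning to pay off after a time polynomial in $L$.

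Limits on adaptation have been studied in several other settings. Xie and Guo \cite{xieguo} found the critical Lipschitz constant for stabilizing a scalar discrete-time system, and sharp limits for parametric models appear in \cite{ho26,liu26,jia26}. Ho et al.\ \cite{ho21} bound the number of mistakes of a controller that follows models consistent with the data, given a controller with a robustness margin for each model. Vinod et al.\ \cite{vinod} obtain polynomial regret rates for one-step control of unknown smooth dynamics. The closest results are lower bounds that are exponential in the dimension of a linear system \cite{chen,tsiamis}, or in the horizon of a Lipschitz Markov decision process \cite{maran}. There the plant and the task are constructed to be hard. Here the plant, its dimension, the task and $\epsilon$ are all given, and only $\phi$ can be chosen.

We prove the following.
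\begin{itemize}
\item Suppose that the input and safe sets are compact, the input set is convex, and the input does not enter the derivatives of three of the coordinates. If the goal set contains no robustly invariant set, then the worst-case settling time of every controller is at least $e^{cL}$ for large $L$. Also, no deadline that is robustly infeasible can be guaranteed for large $L$ (Theorem~\ref{th:lower}).
\item For controllable linear systems near the origin and small $\epsilon$, learning achieves the settling time $e^{CL}$ for every small convex goal set that satisfies a preview condition (Theorem~\ref{th:upper}).
\item Both results apply to a hovering point mass, for a range of accuracies. There learning does outperform robust control, and the time it needs is $e^{\Theta(L)}$ (Theorem~\ref{th:hover}).
\end{itemize}

The lower bound rests on the fact that a static field can imitate an arbitrary reacting opponent for an exponentially long time. One unactuated coordinate moves the state along a finite network of rails. A second amplifies an exponentially small part of the field into a choice of rail. A third counts the steps, so that no choice is made in a place that has been seen before. The rails resemble the templates of \cite{birman} and the flows that simulate machines in \cite{moore}. The amplifier plays the role of a bistable circuit, whose undecided states cannot be removed but can be made rare \cite{marino}. Hiding information along a long path is familiar from lower bounds for finding fixed points \cite{hpv}.

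Section~\ref{sec:prelim} defines the controllers and the robust benchmark, and Section~\ref{sec:main} gives the two bounds. The hover problem is treated in Section~\ref{sec:case}, and Section~\ref{sec:concl} lists what remains open. The appendices contain the proofs of two lemmas.

\section{Mathematical Preliminaries}\label{sec:prelim}

Norms are Euclidean, and $\Ball$ is the closed unit ball of the relevant space. In \eqref{eq:sys}, $x\in\R^n$, and inputs are measurable functions with values in a nonempty compact convex set $\mathcal U\subset\R^m$. The safe set $S$ and the goal set $G\subset S$ are compact, $x_0\in S$, and $\epsilon>0$. We take $f$ and $g$ to be globally Lipschitz; locally Lipschitz data can be cut off outside $S$. Write $F(x,u)=f(x)+g(x)u$, and let $\mathcal F_L$ be the set of $L$-Lipschitz fields $\phi:\R^n\to\epsilon\Ball$.

\subsection{Learning Controllers}

\begin{Definition}\label{def:controller}
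A \emph{controller} assigns to each $\phi\in\mathcal F_L$ an input $u_\phi$, with trajectory $x_\phi$, subject to the following causality condition. If $\psi\in\mathcal F_L$ coincides with $\phi$ on some neighborhood of $x_\phi([0,t])$, then $u_\psi=u_\phi$ almost everywhere on $[0,t]$.
\end{Definition}

In that situation $x_\psi=x_\phi$ on $[0,t]$, by uniqueness of solutions. The definition includes every causal feedback law with a well-posed closed loop. A controller may know $L$ and all the problem data, have unlimited memory and computing power, and measure $\phi$ and its derivatives exactly along its path. A randomized controller is a controller drawn at random, independently of $\phi$.

The specification with deadline $T$ is
\begin{equation}\label{eq:spec}
x(t)\in S\ \text{ for all }t\ge0,\qquad x(t)\in G\ \text{ for all }t\ge T.
\end{equation}
The \emph{optimal settling time} $T^*(L)\in[0,\infty]$ is the infimum of the deadlines for which some controller achieves \eqref{eq:spec} for all $\phi\in\mathcal F_L$.

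\subsection{Robust Invariance}

A vector $\bar p$ is a \emph{proximal normal} to a closed set $\mathcal W$ at $w\in\mathcal W$ if $w$ is a point of $\mathcal W$ nearest to $w+s\bar p$ for some $s>0$.

\begin{Definition}
A closed set $\mathcal W\subset\R\times\R^n$ is a \emph{robust tube} if every proximal normal $(p_0,p)$ at every $(t,x)\in\mathcal W$ satisfies
\begin{equation}\label{eq:nagumo}
p_0+\min_{u\in\mathcal U}p\cdot F(x,u)+\epsilon\|p\|\le0 .
\end{equation}
A closed set $D\subset\R^n$ is \emph{robustly invariant} if $\R\times D$ is a robust tube.
\end{Definition}

For a set $D=\{h_s\ge0\}$ with $h_s$ smooth and $\nabla h_s\neq0$ on $\partial D$, this is the robust barrier condition $\max_u\nabla h_s\cdot F\ge\epsilon\|\nabla h_s\|$ on $\partial D$. In general, \eqref{eq:nagumo} characterizes the sets in which a nonanticipative strategy can keep the state against all signals of size $\epsilon$ \cite{krasovskii,card}. It is thus the benchmark for all robust designs.

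If there is no robust tube, an opponent who samples the state can force a violation, even with small errors. For $\delta>0$ put $h=\delta^3$ and $t_j=jh$. Given a map $\Delta:\R\times\R^n\to\epsilon\Ball$, call a finite sequence $(\hat x_j)$ a \emph{$\Delta$-sequence} if each pair of consecutive terms satisfies
\begin{equation}\label{eq:step}
\big\|\hat x_{j+1}-\hat x_j-h\big(F(\hat x_j,u_j)+\Delta(t_j,\hat x_j)\big)\big\|\le\delta h
\quad\text{for some }u_j\in\mathcal U .
\end{equation}

\begin{Lemma}\label{lem:game}
Assume one of the following.
\begin{itemize}
\item[(i)] $X=\mathcal C=\R\times G$, and $G$ contains no nonempty robustly invariant set.
\item[(ii)] $\mathcal C\subset\R\times S$ is closed, $X\subset\mathcal C$ is compact, and no robust tube contained in $\mathcal C$ meets $X$.
\end{itemize}
Then for every small enough $\delta$ there are a map $\Delta$ and an integer $J$ with the following property. Every $\Delta$-sequence $\hat x_{j_0},\dots,\hat x_{j_0+J}$ with $\dist((t_{j_0},\hat x_{j_0}),X)\le\delta$ has a term with $\dist((t_j,\hat x_j),\mathcal C)>\delta$.
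\end{Lemma}

This is a form of the alternative for differential games \cite{krasovskii}, obtained from discrete kernels as in \cite{cqs}. Appendix~\ref{app:game} gives a proof.

\section{Settling Time under Learning}\label{sec:main}

\subsection{Lower Bound}

\begin{Assumption}\label{as:three}
The state splits as $x=(y,z)\in\R^3\times\R^{n-3}$, and the first three rows of $g$ vanish.
\end{Assumption}

We split other vectors in the same way, so that $\dot y=a(x)+\phi^y(x)$ with $a=f^y$. The assumption holds for force-controlled mechanical systems with at least three position coordinates. After a rotation, it holds whenever $g$ is constant and of rank at most $n-3$.

The next lemma, proved in Appendix~\ref{app:imitate}, is the main step.

\begin{Lemma}\label{lem:imitate}
Let Assumption~\ref{as:three} hold. For every small enough $\delta$ and every map $\Delta$ there are $c,L_0>0$ with the following property. For each $L\ge L_0$ there are an integer $N\ge e^{cL}$ and a random field $\phi$ such that:
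\begin{itemize}
\item[(a)] $\phi$ takes finitely many values, all in $\mathcal F_L$, and any two of them differ by at most $e^{-cL}$ in the supremum norm;
\item[(b)] for every controller, with probability at least $1-n/N$, either $x_\phi$ leaves $S$, or there is a $\Delta$-sequence $\hat x_0,\dots,\hat x_{N-1}$ with $\|\hat x_j-x_\phi(t_j)\|\le\delta$ for all $j$.
\end{itemize}
If $f$ is $C^k$ with bounded derivatives of orders $1,\dots,k$, the fields can be taken $C^k$ with $\|\nabla^l\phi\|_\infty\le L^l$ for $1\le l\le k$. The constants then depend on $k$.
\end{Lemma}

\begin{Theorem}\label{th:lower}
Let Assumption~\ref{as:three} hold.
\begin{itemize}
\item[(i)] Suppose that $G$ contains no nonempty robustly invariant set. Then there are $c,\tau,L_0>0$ and, for each $L\ge L_0$, a random field satisfying Lemma~\ref{lem:imitate}(a) with the following property. Under every controller, with probability at least $1-e^{-cL}$, the state either leaves $S$ or is outside $G$ at some instant of every interval of length $\tau$ in $[0,e^{cL}]$. In particular,
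\[
T^*(L)\ge e^{cL}-\tau .
\]
\item[(ii)] Let $T\ge0$, and suppose that no robust tube inside $([0,T]\times S)\cup([T,\infty)\times G)$ contains $(0,x_0)$. Then there are $c,L_0>0$ and, for each $L\ge L_0$, a random field satisfying Lemma~\ref{lem:imitate}(a) for which every controller violates \eqref{eq:spec} with probability at least $1-e^{-cL}$.
\end{itemize}
Both statements hold for randomized controllers, and the smoothness statement of Lemma~\ref{lem:imitate} applies to both.
\end{Theorem}

\begin{proof}
For (i), use case (i) of Lemma~\ref{lem:game}. For (ii), use case (ii) with $\mathcal C=([0,T]\times S)\cup([T,\infty)\times G)$ and $X=\{(0,x_0)\}$. Fix $\delta$ small enough for both lemmas. Take $\Delta$ and $J$ from Lemma~\ref{lem:game}, and the random field from Lemma~\ref{lem:imitate}, with $L$ so large that $N>J$. Suppose that the event in (b) occurs and that the state stays in $S$.

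In case (i), any $J+1$ consecutive terms include one with $\dist(\hat x_j,G)>\delta$, and then $x(t_j)\notin G$. So the state is outside $G$ at some instant of every interval of length $\tau=(J+1)h$ in $[0,(N-1)h]$. In case (ii), we get $(t_j,x(t_j))\notin\mathcal C$ for some $j\le J$, which violates \eqref{eq:spec}.

Decreasing $c$ and increasing $L_0$ gives the stated bounds. The distribution of the field does not depend on the controller, so the bounds can be averaged over a random controller.
\end{proof}

\begin{Remark}
The controller in Theorem~\ref{th:lower} may know the distribution of the field, and hence a model with uniform error at most $e^{-cL}$. The hard fields are also not rough: for smooth $f$, their derivatives up to any prescribed order obey the bounds of a field with length scale $1/L$.
\end{Remark}

\subsection{Upper Bound}

Now let $F(x,u)=Ax+Bu$. The following condition involves neither fields nor $L$.

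\begin{Definition}\label{def:preview}
The set $G$ satisfies the \emph{preview condition} if there are $\theta,\eta>0$ with the following property. For every $\bar x\in\eta\Ball$ and every continuous $d:[0,\theta]\to\epsilon\Ball$, some input steers $\dot x=Ax+Bu+d$ from $x(0)=\bar x$ to $x(\theta)=0$, with $x(t)+\eta\Ball\subset G$ throughout.
\end{Definition}

The input here may depend on the future of $d$. For a known field, this freedom can be realized by a fixed-point argument of the kind used for controllability of perturbed linear systems \cite{lukes}.

\begin{Lemma}\label{lem:fixed}
Let $\mathcal P\subset C([0,\theta];\R^n)$ be closed and convex, let $\bar x\in\R^n$, and let inputs take values in a compact convex set. Suppose that for every continuous $d:[0,\theta]\to\epsilon\Ball$, some input steers $\dot x=Ax+Bu+d$ from $\bar x$ along a path in $\mathcal P$. Then for every $\psi\in\mathcal F_L$, some input steers $\dot x=Ax+Bu+\psi(x)$ from $\bar x$ along a path in $\mathcal P$.
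\end{Lemma}

\begin{proof}
The paths from $\bar x$ generated by all inputs and all measurable $d:[0,\theta]\to\epsilon\Ball$ form a compact convex set $\mathcal X$. Send $x'\in\mathcal X$ to the set of paths in $\mathcal P$ generated by $d=\psi\circ x'$ and some input. These sets are nonempty and convex. The graph of the map is closed, by weak-$*$ compactness of the set of inputs. Such a map on a compact convex subset of a Banach space has a fixed point \cite{glicksberg}, and this is the required path.
\end{proof}

\begin{Theorem}\label{th:upper}
Let $(A,B)$ be controllable, $0\in\operatorname{int}\mathcal U$ and $0\in\operatorname{int}S$. There is $\epsilon_0>0$, depending only on $A,B,\mathcal U,S$, with the following property. If $\epsilon\le\epsilon_0$, $\|x_0\|\le\epsilon_0$, and $G\subset\epsilon_0\Ball$ is convex and satisfies the preview condition, then there is $C$ such that
\[
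T^*(L)\le e^{CL}\qquad\text{for all }L\ge1 .
\]
\end{Theorem}

\begin{proof}
By controllability there is $C_1$ such that, for any $\bar x$, $q$ and any known signal of size $\epsilon$, an input bounded by $C_1(\|\bar x\|+\|q\|+\epsilon)$ steers $\bar x$ to $q$ in unit time. Put $\epsilon_1=(1+2e^{\|A\|})\epsilon_0$ and $\mathcal U_0=C_1(\epsilon_1+2\epsilon_0)\Ball$. Choose $\epsilon_0$ so small that $\mathcal U_0\subset\mathcal U$, and that all trajectories from $\epsilon_1\Ball$ with inputs in $\mathcal U_0$ and disturbances in $\epsilon_0\Ball$ stay in $S$ for unit time.

A \emph{model} is a field $\psi\in\mathcal F_L$ that agrees with $\phi$ on the path traveled so far. One always exists. Models and plans are selected by fixed rules from the past data, so the controller below is causal. Let $x$ and $x'$ be the trajectories for $\phi$ and $\psi$ with the same initial state and input, over an interval of length $s$. Gronwall's inequality gives
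\begin{equation}\label{eq:gronwall}
\|x-x'\|_\infty\le s\,e^{(\|A\|+L)s}\max\|\phi-\psi\|,
\end{equation}
where the maximum may be taken along either one of the two paths. Set
\[
\nu=\frac{\eta}{1+4L\theta e^{(\|A\|+L)\theta}},\qquad
\nu'=\frac{\nu e^{-\|A\|-L}}{2L}.
\]

\emph{Exploration.} List the points of a maximal $\nu$-separated subset of $G$, followed by the origin. For each point $q$ in turn, repeat the following attempt until it ends within $\nu$ of $q$. Select a model, use Lemma~\ref{lem:fixed} to find an input in $\mathcal U_0$ that steers the model to $q$ in unit time, and apply that input.

The true and planned disturbances differ by at most $2\epsilon$, so each attempt ends within $2e^{\|A\|}\epsilon$ of $q$, and hence in $\epsilon_1\Ball$. Thus the next attempt is possible, and the state stays in $S$.

If an attempt fails, then \eqref{eq:gronwall} gives a point of its true path where $\|\phi-\psi\|>2L\nu'$. This point is farther than $\nu'$ from the path before the attempt, because $\phi-\psi$ is $2L$-Lipschitz and vanishes on that path. The failures therefore give $\nu'$-separated points of $S$. This is a packing argument of the type used in \cite{ho21}. The number of attempts is $O(\nu^{-n}+\nu'^{-n})\le e^{CL}$.

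\emph{Holding.} The state is now in $\eta\Ball$, and every point of $G$ is within $2\nu$ of the traveled path. Hence any model satisfies $\|\phi-\psi\|\le4L\nu$ on $G$. Since $G$ is convex, the paths allowed in Definition~\ref{def:preview} form a closed convex set. Use Lemma~\ref{lem:fixed} to plan such a path for the model, and apply its input. By \eqref{eq:gronwall}, the true path is within $\eta$ of the plan. It thus stays in $G$ and ends in $\eta\Ball$, and the step can be repeated forever.
\end{proof}

\section{Case Study: Hover Problem}\label{sec:case}

We now show that Theorems~\ref{th:lower} and \ref{th:upper} can apply to the same task.

\subsection{Problem Formulation}

A point mass with position $y\in\R^3$ and air velocity $z\in\R^3$ moves in an unknown steady field:
\begin{equation}\label{eq:hover}
\dot y=z+\phi^y(x),\qquad \dot z=u+\phi^z(x),\qquad\|u\|\le1 .
\end{equation}

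\begin{Problem}\label{prob:hover}
For \eqref{eq:hover} with $x_0=0$ and $S=\Ball$, find the optimal settling time for the goal set
$G_\rho=\{(y,z):\|y\|\le\rho\epsilon^2,\ \|z\|\le3\epsilon\}$.
\end{Problem}

\subsection{Results}

\begin{Theorem}\label{th:hover}
In Problem~\ref{prob:hover}, fix $\rho$ and let $\epsilon>0$ be small enough.
\begin{itemize}
\item[(i)] If $\rho>1$, then $T^*(L)=0$ for all $L$.
\item[(ii)] If $5/6<\rho<1$, there are $c,C>0$ such that $e^{cL}\le T^*(L)\le e^{CL}$ for all large $L$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Let $d(t)=\phi(x(t))$ for $t\ge0$ and $d(t)=0$ for $t<0$. With $w=2\epsilon/(1-\epsilon)$, use
\[
u(t)=-d^z(t)-\big(d^y(t)-d^y(t-w)\big)/w .
\]
The closed loop is a well-posed delay equation, and $\|u\|\le1$. Integration gives
\[
z(t)=-\frac1w\int_0^wd^y(t-s)\,ds,\qquad y(t)=\int_0^w\Big(1-\frac sw\Big)d^y(t-s)\,ds .
\]
Hence $\|z\|\le\epsilon$ and $\|y\|\le\epsilon^2/(1-\epsilon)\le\rho\epsilon^2$.

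(ii) \emph{Lower bound.} Suppose that $D\subset G_\rho$ is nonempty and robustly invariant. For each constant $d\in\epsilon\Ball$, all proximal normals to $D$ satisfy $\min_up\cdot(F+d)\le0$. By the viability theorem \cite[Ch.~4]{clsw}, from each point of $D$ some solution of $\dot x=F(x,u)+d$ then remains in $D$ forever.

First take $d=(-\epsilon,0,\dots,0)$. Since $y_1$ stays bounded, the time average of $z_1$ tends to $\epsilon$. So the compact set $D$ contains a point with $z_1\ge\epsilon$. Start there with $d=(\epsilon,0,\dots,0)$. Then $\dot y_1\ge2\epsilon-t$, and $y_1$ increases by at least $2\epsilon^2>2\rho\epsilon^2$. This is impossible in $G_\rho$, so Theorem~\ref{th:lower}(i) applies.

\emph{Upper bound.} By Theorem~\ref{th:upper}, it suffices to verify the preview condition. This is dual to an $L^1$ Landau inequality with free endpoints (cf.\ \cite{berdyshev}), but we give a direct construction. Fix $\rho'\in(5/6,\rho)$. Measure time in units of $\rho'\epsilon$, and write $y=\rho'\epsilon^2Y$, $z=\epsilon Z$ and $d^y=\epsilon W$. Then
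\[
Y'=Z+W,\qquad u=Z'/\rho'-d^z,\qquad\|W\|\le1 .
\]
Let $I_s=[s,s+2]$ for $0\le s<1$, and $I_s=[s-1,s+2]$ for $s\ge1$. We cancel the displacement $W(s)\,ds$ uniformly over $I_s$, by setting
\[
Z(t)=-\int_0^\infty\frac{\mathbf 1_{I_s}(t)}{|I_s|}W(s)\,ds .
\]
Then $Z(0)=0$, $\|Z\|\le3/2$, and
\[
Z'(t)=-\tfrac13W(t+1)-\tfrac12W(t)\mathbf 1_{t<1}+\tfrac12W(t-2)\mathbf 1_{2<t<3}+\tfrac13W(t-2)\mathbf 1_{t>3},
\]
so $\|Z'\|\le5/6$. With $Y(0)=0$ we have $Y(t)=\int_0^\infty K(t,s)W(s)\,ds$, where $K(t,s)=\mathbf 1_{s\le t}-|I_s\cap[0,t]|/|I_s|$. Direct integration gives
\[
\int_0^\infty|K(t,s)|\,ds=
\begin{cases}
t-t^2/12,&0\le t\le1,\\
23/24-(t-3/2)^2/6,&1\le t\le2,\\
5/6+(3-t)^2/12,&2\le t\le3,\\
5/6,&t\ge3,
\end{cases}
\]
so $\|Y\|\le23/24$.

To return to the origin at a time $\Theta>4$, let $\chi$ equal $1$ on $[0,2]$, equal $0$ from $\Theta-2$ on, and be affine in between. Apply the rule above to $\chi W$, apply its time reversal on $[0,\Theta]$ to $(1-\chi)W$, and add the responses. Both responses vanish at times $0$ and $\Theta$. Their values at $t$ involve $W(s)$ only for $|s-t|\le2$. Hence the three bounds hold for the sum after multiplication by $1+4/(\Theta-4)$.

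For large $\Theta$ and then small $\epsilon$, we get $\|y\|\le\rho'\epsilon^2$, $\|z\|\le2\epsilon$, and a bound on $\|u\|$ that is strictly less than $1$. For small $\eta$, these margins leave room for the ball $\eta\Ball$ and for an added solution of the undisturbed system that steers $\bar x\in\eta\Ball$ to $0$. This is the preview condition.
\end{proof}

\begin{Remark}
In case (ii), the holding phase of Theorem~\ref{th:upper} keeps the state in $G_\rho$ from time zero if it is given a model in $\mathcal F_L$ with error at most $e^{-CL}$. By Theorem~\ref{th:lower}, a model with error $e^{-cL}$ can leave an exponential settling time. The model accuracy needed for immediate settling is therefore $e^{-\Theta(L)}$.
\end{Remark}

\begin{Remark}\label{rem:one}
Theorem~\ref{th:lower} fails with only one unactuated coordinate. Take $y,z\in\R$ in Problem~\ref{prob:hover}. Apply $u=-\sgn\dot y(0)$ until $\dot y=0$, and then hold the state fixed with $u=-\phi^z(x)$. Before the stop, $|\dot y|\le\epsilon-(1-\epsilon)t$, so $|y|\le\epsilon^2/(2-2\epsilon)$ and $|z|\le\epsilon$. For $1/2<\rho<1$ and small $\epsilon$, we thus have $T^*(L)=0$ for all $L$, although $G_\rho$ contains no nonempty robustly invariant set.
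\end{Remark}

\section{Conclusion}\label{sec:concl}

For constrained systems with three unactuated coordinates, online learning can settle in a set with no robustly invariant subset only after a worst-case time exponential in the Lipschitz constant of the disturbance. In particular, no fixed time works if only the amplitude is bounded. The hover problem shows that such a gain is possible and that the exponential order is exact.

These are worst-case statements. They do not exclude fast learning of a typical field, or of one with few parameters. The constants $c$ and $C$ are not matched, and the upper bound is proved only for linear plants under the preview condition. We have not settled the case of exactly two unactuated coordinates. It includes the Ego car of \cite{bgp} taken alone, whereas the joint state of the Ego and Lead cars satisfies Assumption~\ref{as:three}.

\appendices

\section{Proof of Lemma \ref{lem:game}}\label{app:game}

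\begin{proof}
Let $K_0=\mathcal C+\delta\Ball$. Let $K_{l+1}$ consist of the points $(t,x)\in K_0$ such that
\begin{equation}\label{eq:kernel}
\text{for every }d\in\epsilon\Ball\text{ there is }u\in\mathcal U\text{ with }
\dist\big((t,x)+h(1,F(x,u)+d),K_l\big)\le\delta h .
\end{equation}
These sets are closed and decreasing. On $K_l\setminus K_{l+1}$, let $\Delta$ be a value of $d$ for which \eqref{eq:kernel} fails, and put $\Delta=0$ elsewhere. If a $\Delta$-sequence has $(t_j,\hat x_j)\in K_l\setminus K_{l+1}$, then $(t_{j+1},\hat x_{j+1})\notin K_l$. So a sequence that starts outside $K_J$ is outside $K_0$ within $J$ steps. It remains to show that some $K_J$ misses $X+\delta\Ball$.

Consider case (ii). By compactness, it suffices that $K^\delta=\bigcap_lK_l$ misses $X+\delta\Ball$. Suppose that this fails along a sequence $\delta\to0$. By the Arzel\`a--Ascoli theorem, the functions $\dist(\cdot,K^\delta)$ converge locally uniformly along a subsequence. The limit is the distance to a closed set $\mathcal W\subset\mathcal C$ that meets $X$. We show that $\mathcal W$ is a robust tube, which is a contradiction.

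Let $\bar p=(p_0,p)\ne0$ be a proximal normal at $w\in\mathcal W$, scaled so that $w$ is the only point of $\mathcal W$ nearest to $w+\bar p$. Let $w_\delta=(t_\delta,x_\delta)$ be a point of $K^\delta$ nearest to $w+\bar p$. Then $w_\delta\to w$, and $\bar p_\delta:=w+\bar p-w_\delta\to\bar p$. Choose $d\in\epsilon\Ball$ with $p\cdot d=\epsilon\|p\|$.

By compactness of $\mathcal U$, the points of $K^\delta$ satisfy \eqref{eq:kernel} with $K^\delta$ in place of $K_l$. Thus some $v_\delta=(1,F(x_\delta,u_\delta)+d)$ satisfies $\|\bar p_\delta-hv_\delta\|\ge\|\bar p_\delta\|-\delta h$. Squaring gives
\[
\bar p_\delta\cdot v_\delta\le\delta\|\bar p_\delta\|+h\|v_\delta\|^2/2,
\]
and \eqref{eq:nagumo} follows in the limit.

In case (i), run the same argument with $X=\{0\}\times G$. The sets $K_l$ and $\mathcal W$ are invariant under time shifts, so $\mathcal W$ would be $\R\times D$ with $D\subset G$ nonempty and robustly invariant. Hence some $K_J$ misses $\{0\}\times(G+\delta\Ball)$, and is therefore empty.
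\end{proof}

\section{Proof of Lemma \ref{lem:imitate}}\label{app:imitate}

\begin{proof}
Put $\kappa=\delta^2$, and recall that $h=\delta^3$. Let $M\ge1$ bound $\|F\|+\epsilon$ on $(S+\Ball)\times\mathcal U$. The constants in $O(\cdot)$ depend only on $f,g,\mathcal U,S,\epsilon$, and $\delta$ is small relative to them. A parameter $\lambda$ is taken large at the end. Constants $C$ may depend on $\delta$, $k$ and the choices in Step~1, but not on $\lambda$. Take $k=1$ if $f$ is only Lipschitz.

\medskip\noindent\emph{Step 1: The rails.}
Choose finitely many \emph{stations} $(p_i,v_i)\in\R^3\times\R^3$, with distinct $p_i$ and nonzero $v_i$, such that:
\begin{itemize}
\item $p_0=y(0)$ and $\|v_0-a(x_0)\|\le\kappa$;
\item whenever $p$ is the $y$-part of a point of $S+\Ball$ and $\|v\|\le M$, some station has $\|p_i-p\|\le\kappa h$ and $\|v_i-v\|\le\kappa$.
\end{itemize}
Fix a unit vector $\ee$ parallel to no $v_i$, and put $w_i=\kappa\,(\ee\times v_i)/\|\ee\times v_i\|$. Near $p_i$ we use the coordinates $(s,\xi,\zeta)$ given by
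\[
y=p_i+sv_i+\xi w_i+\zeta\ee .
\]
Let $\mathcal D\subset(\epsilon-\delta/4)\Ball$ be a finite set that is $\delta/2$-dense in $\epsilon\Ball\subset\R^n$. An \emph{edge} is a triple $E=(i,i',d)$ with $d\in\mathcal D$ and
\begin{equation}\label{eq:edge}
\|v_{i'}-v_i\|\le4\kappa,\qquad\|p_{i'}-p_i-h(v_i+d^y)\|\le\kappa h .
\end{equation}
Give the edges distinct labels $r_E\in(0,1/2)$.

For each edge we construct a smooth curve $\gamma_E:[0,h]\to\R^3$ with the straight ends
\[
\gamma_E(t)=p_i+t(v_i+r_Ew_i),\qquad
\gamma_E(h-t)=p_{i'}+t(-v_{i'}+r_Ew_{i'}),\qquad0\le t\le\sigma_0 .
\]
The ends at one station have distinct directions, none parallel to $\ee$. Take $\sigma_0\le\kappa h$ so small that they avoid the other stations and the ends there. Let $\beta:[0,h]\to[0,1]$ be smooth, zero within $\sigma_0$ of the endpoints, and one on $[2\sigma_0,h-2\sigma_0]$. Put $\bar\beta(t)=\int_0^t\beta/\int_0^h\beta$. The curve from $p_i$ with velocity
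\[
\beta d^y+(1-\bar\beta)(v_i+r_Ew_i)+\bar\beta(v_{i'}-r_Ew_{i'})
\]
misses $p_{i'}$ by $O(\kappa h)$. We correct this by adding $\beta$ times a constant vector of size $O(\kappa)$ to the velocity. Then
\begin{equation}\label{eq:railspeed}
\dot\gamma_E=v_i+\beta d^y+O(\kappa).
\end{equation}

Next we put the curves in general position. An intersection of two curves, or of a curve with itself, imposes three equations on two unknowns. The condition $\dot\gamma_E\in\R\ee$ imposes two equations on one unknown. By transversality, a $C^1$-small perturbation on $(\sigma_0,h-\sigma_0)$ preserves \eqref{eq:railspeed} and achieves the following. On $(0,h)$ the curves are injective, pairwise disjoint and disjoint from all the $p_i$, and $\dot\gamma_E\notin\R\ee$.

Choose a smooth $W_E:[0,h]\to\R^3$ with $W_E(t)=tw_i$ and $W_E(h-t)=tw_{i'}$ for $t\le\sigma_0$, and with $\det(\dot\gamma_E,W_E,\ee)>0$ on $(0,h)$. The last condition is convex in $W_E$ and holds on the ends, so a partition of unity provides $W_E$. Define
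\[
\Gamma_E(t,r,\zeta)=\gamma_E(t)+(r-r_E)W_E(t)+\zeta\ee .
\]
On a straight end, this is the point with station coordinates $(s,r|s|,\zeta)$, where $s=t$ or $s=t-h$.

Take disjoint closed balls $O_i$, centered at $p_i$, that meet the curves only in the ends at $p_i$ and only where $|s|<\sigma_0$. Take $\sigma<\sigma_0$ and smooth cutoffs $\chi_i$, supported in $O_i$, that equal one on the box $Q_i=\{|s|,|\xi|,|\zeta|\le2\sigma\}$. The \emph{rail} of $E$ is the image under $\Gamma_E$ of
\[
[\sigma,h-\sigma]\times[r_E-\zeta_0,r_E+\zeta_0]\times[0,\zeta_0].
\]
Choose $\zeta_0\in(0,\sigma)$ so small that these maps are embeddings, the rails are disjoint, they meet $O_i$ only along the ends at $p_i$, and $\zeta_0\|\dot W_E\|\le\kappa$. Then there are smooth compactly supported maps $V^0:\R^3\to\R^3$ and $Z^0:\R^3\to\R^{n-3}$ such that, on each rail,
\[
V^0\circ\Gamma_E=\partial_t\Gamma_E,\qquad Z^0\circ\Gamma_E=\beta(t)d^z .
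\]

\medskip\noindent\emph{Step 2: The amplifiers.}
Let $\Lambda(q)=\log(1+e^q)$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $[-3/4,3/4]$ and equals one outside $(-1,1)$. Fix also a smooth $b\ge0$ with compact support in $(0,1)$ and integral one. Put
\begin{align*}
\alpha(s)&=\big(1-\chi(s/\sigma)\big)\frac\sigma\lambda\,
\Lambda\Big(\lambda\Big(\frac{s^2}{\sigma^2}-\frac14\Big)\Big)+\chi(s/\sigma)|s|,\\
b_0(s)&=\frac4\sigma\log(1/\zeta_0)\,b(-4s/\sigma),\qquad
\mu=\frac{\alpha'}{\alpha}-b_0 .
\end{align*}
For large $\lambda$, and an absolute constant $c_0$, we have
\begin{gather}
\alpha=|s|\ \text{ if }|s|\ge\sigma,\qquad
0<\alpha\le\sigma\ \text{ if }|s|\le\sigma,\qquad
\alpha\le e^{-\lambda/8}\ \text{ if }|s|\le\sigma/4,\label{eq:alpha}\\
|\alpha\mu|\le c_0,\qquad|\mu|\le C\lambda,\qquad
|\mu^{(l)}|\le C\lambda^l(1+|\mu|)\quad(1\le l\le k).\label{eq:mu}
\end{gather}
Indeed, \eqref{eq:alpha} follows from $\Lambda(q)\le\max(q,0)+\log2$ and $\Lambda(q)\le e^q$. The first bound in \eqref{eq:mu} follows from $0<\Lambda'<1$, since $b_0$ is supported in $(-\sigma/4,0)$. For the others, note that $R=\Lambda'/\Lambda$ lies in $(0,1]$ and satisfies $R'=R(1-\Lambda'-R)$. Hence $|R^{(l)}|\le CR$. On $|s|\le3\sigma/4$,
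\[
\alpha'/\alpha=2\lambda s\sigma^{-2}R\big(\lambda(s^2/\sigma^2-1/4)\big),
\]
and the bounds follow by differentiation. On $|s|\ge3\sigma/4$, the function $\mu$ and its derivatives are bounded independently of $\lambda$, because $\Lambda(q)=q+\Lambda(-q)$.

Let $\varsigma$ be smooth and compactly supported, with $\varsigma(q)=q$ for $|q|\le c_0$. Define
\[
V=\Big(1-\sum_i\chi_i\Big)V^0+\sum_i\chi_i\,\big(v_i+\varsigma(\xi\mu(s))\,w_i\big),
\qquad Z=\Big(1-\sum_i\chi_i\Big)Z^0 ,
\]
where each summand uses the coordinates of its own station. Where $\xi$ and $\xi\mu$ are bounded, \eqref{eq:mu} shows that the derivatives of $\xi\mu(s)$ of order $l$ are at most $C\lambda^l$. Therefore
\begin{equation}\label{eq:Vbound}
\|\nabla^lV\|_\infty\le C\lambda^l\qquad(l\le k).
\end{equation}
On a rail inside $O_i$ we have $\xi\mu=r\sgn s$ and $\beta=0$. So $V=V^0$ and $Z=Z^0$ on all rails.

\medskip\noindent\emph{Step 3: The random switches.}
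Let
\[
N=\big\lfloor e^{\lambda/(50(k+1))}\big\rfloor,\qquad\nu=N^{-3}.
\]
Let $\omega_0,\dots,\omega_{N-1}$ be independent and uniform on $\{0,\dots,N^2-1\}$. \emph{Grid $j$} is the standard partition of $\R^n$ into cubes of side $\kappa h$, shifted by $\omega_j\kappa hN^{-2}(1,\dots,1)$.

For each station $i$, index $j$ and point $\hat x$, fix $d\in\mathcal D$ with $\|d-\Delta(t_j,\hat x)\|\le\delta/2$. Fix also an edge
\[
E(i,j,\hat x)=(i,i',d)\quad\text{with}\quad\|v_{i'}-a(\hat x)\|\le\kappa,
\]
if there is one. Consider the function that equals the label of $E(i,j,\hat x)$ on the cube of grid $j$ with center $\hat x$, and zero if there is no such edge. Mollify it with a kernel supported in $\nu\Ball$, and call the result $q_{ij}$. Then $0\le q_{ij}\le1/2$ and $\|\nabla^lq_{ij}\|\le C\nu^{-l}$.

Let $\vartheta:\R\to[0,1]$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. Put
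\begin{align*}
\Psi(x)&=\sum_i\sum_{j=0}^{N-1}\chi_i(y)\,\frac{b(s/\nu)}{\nu}\,
\vartheta\Big(\frac{N\zeta}{\zeta_0}-j\Big)\,\alpha(s)\,q_{ij}(x)\,w_i,\\
\tilde\phi(x)&=\Big(V(y)+\frac{\zeta_0}{Nh}\,\ee+\Psi(x)-a(x),\ Z(y)\Big),
\qquad\phi=\Pi\circ\tilde\phi .
\end{align*}
Here $\Pi:\R^n\to\epsilon\Ball$ is smooth, compactly supported, and the identity on $(\epsilon-\delta/8)\Ball$.

Let $P_j$ be the union over $i$ of the supports of $\chi_i(y)b(s/\nu)\vartheta(N\zeta/\zeta_0-j)$, regarded as functions of $x$. This closed set is not random, and changing $\omega_j$ changes $\phi$ only on $P_j$. For large $\lambda$ we have $\nu<\sigma/4$, so $\Psi$ vanishes whenever $y$ is on a rail.

The terms of $\Psi$ have disjoint supports, and $\lambda,N\le\nu^{-1}$. Thus \eqref{eq:alpha} and \eqref{eq:mu} give
\[
\|\nabla^l\Psi\|_\infty\le Ce^{-\lambda/8}\nu^{-l-1}\le Ce^{-\lambda/16}\qquad(0\le l\le k).
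\]
With \eqref{eq:Vbound}, this shows that $\phi$ is $C_*\lambda$-Lipschitz for some $C_*$ independent of $\lambda$. In the $C^k$ case it also gives $\|\nabla^l\phi\|_\infty\le(C_*\lambda)^l$ for $1\le l\le k$. Set $\lambda=L/C_*$. This proves (a), the bound $N\ge e^{cL}$ and the smoothness statement.

\medskip\noindent\emph{Step 4: One passage.}
Fix a controller and a value of $(\omega_j)$, and write $x=x_\phi$. Call step $j$ \emph{clean} if $x(t_j)$ lies in $S$ and is farther than $(M+1)\nu$ from the faces of grid $j$. Let $\hat x_j$ be the center of a cube of grid $j$ that contains $x(t_j)$, so that $\hat x_j=x(t_j)+O(\kappa h)$.

We claim that if steps $0,\dots,j-1$ are clean, then at time $t_j$, in the coordinates of some station $i$,
\begin{equation}\label{eq:induct}
s=0,\qquad|\xi|\le\zeta_0\alpha(0),\qquad\zeta=\zeta_0j/N,\qquad\|a(x)-v_i\|\le2\kappa,
\end{equation}
and moreover
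\begin{equation}\label{eq:fresh}
x([0,t_j])\cap P_{j'}=\emptyset\qquad\text{for all }j'\ge j .
\end{equation}
Both hold for $j=0$. Assume them for $j$, and let step $j$ be clean.

The edge $E=E(i,j,\hat x_j)=(i,i',d)$ exists, because a station that approximates $(p_i+h(v_i+d^y),a(\hat x_j))$ as in Step~1 satisfies \eqref{eq:edge}. During $[t_j,t_{j+1}]$ the speed is at most $M$, so $a(x)=v_i+O(\kappa)$. Also $\tilde\phi(x(t_j))=O(\kappa)$. We follow the trajectory for as long as $\|\tilde\phi(x)\|<\epsilon-\delta/8$. During that time $\phi=\tilde\phi$, so
\[
\dot y=V(y)+\frac{\zeta_0}{Nh}\,\ee+\Psi(x).
\]
In a box $Q_i$ put $r=\xi/\alpha(s)$. While $|r|\le1$, this equation reads
\begin{equation}\label{eq:box}
\dot s=1,\qquad\dot\zeta=\frac{\zeta_0}{Nh},\qquad
\dot r=-b_0(s)\,r+\frac{b(s/\nu)}\nu\sum_{j'}\vartheta\Big(\frac{N\zeta}{\zeta_0}-j'\Big)q_{ij'}(x).
\end{equation}
The passage has three parts.
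\begin{enumerate}
\item During $[t_j,t_j+\nu]$ we have $0\le N\zeta/\zeta_0-j\le\nu/h\le1/4$, so only the term $j'=j$ acts. The state moves by at most $M\nu$. Since the step is clean, $q_{ij}(x)=r_E$ throughout, whatever the input. Thus $r$ increases by exactly $r_E$. It then stays constant, with $|r-r_E|\le\zeta_0$, until $s=\sigma$.
\item The point $y$ is now on the rail of $E$. Since $\partial_\zeta\Gamma_E=\ee$, it follows $y(t)=\Gamma_E\big(t-t_j,r,\zeta_0t/(Nh)\big)$ until time $t_{j+1}-\sigma$.
\item It is then in $Q_{i'}$, with $s=-\sigma$ and the same value of $r$. By \eqref{eq:box}, it reaches $s=0$ at time $t_{j+1}$, with $r$ multiplied by $\exp(-\int b_0)=\zeta_0$.
\end{enumerate}
For large $\lambda$, both $\|\Psi\|$ and $\zeta_0/(Nh)$ are at most $\kappa$. In parts 1 and 3 we have $\beta=0$, $Z=0$ and $\|\xi\mu w_i\|\le c_0\kappa$. In part 2 we use \eqref{eq:railspeed} and $\zeta_0\|\dot W_E\|\le\kappa$. In all three parts, therefore,
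\begin{equation}\label{eq:imitation}
\tilde\phi(x(t))=\beta(t-t_j)\,d+O(\kappa).
\end{equation}
The norm of this is at most $\epsilon-\delta/4+O(\delta^2)<\epsilon-\delta/8$. By continuity, the description is valid on all of $[t_j,t_{j+1}]$.

At time $t_{j+1}$ we have $\|a(x)-v_{i'}\|\le\kappa+O(h)\le2\kappa$, so \eqref{eq:induct} holds for $j+1$. The passage meets one of the sets $P_{j'}$ only during $(t_j,t_j+\nu)$, and only for $j'=j$. So \eqref{eq:fresh} holds for $j+1$, which proves the claim.

Let $u_j\in\mathcal U$ be the mean of the input over the passage. Integrating \eqref{eq:sys}, and using \eqref{eq:imitation} and $\int_0^h(1-\beta)\le4\kappa h$, gives
\[
x(t_{j+1})-x(t_j)=h\big(F(\hat x_j,u_j)+d\big)+O(\kappa h).
\]
For $j+1<N$, the left side of \eqref{eq:step} is thus at most $\delta h/2+O(\kappa h)\le\delta h$. Hence, if all $N$ steps are clean, $(\hat x_j)$ is a $\Delta$-sequence as required in (b).

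\medskip\noindent\emph{Step 5: The probability of failure.}
Suppose that steps $0,\dots,j-1$ are clean. By \eqref{eq:fresh}, changing $\omega_j,\dots,\omega_{N-1}$ leaves $\phi$ unchanged on a neighborhood of $x([0,t_j])$. By Definition~\ref{def:controller}, it leaves the trajectory unchanged up to time $t_j$. So the event that these steps are clean, and the point $x(t_j)$ on this event, are determined by $\omega_0,\dots,\omega_{j-1}$.

In each coordinate, the faces of grid $j$ for different values of $\omega_j$ are at least $\kappa hN^{-2}$ apart. This exceeds $2(M+1)\nu$ for large $\lambda$. Hence at most $n$ of the $N^2$ values of $\omega_j$ put a face within $(M+1)\nu$ of $x(t_j)$. The probability that $j$ is the first step that is not clean, while $x(t_j)\in S$, is therefore at most $n/N^2$.

Summing over $j$, we find that with probability at least $1-n/N$ either the state leaves $S$ or all steps are clean. This proves (b).
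\end{proof}

\end{document}
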